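# Uncertainty Principle for Redundancy in Frame Compression and a Nearly Optimal Frame

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kashin compression expands a vector of $\mathbb R^d$ in a fixed frame of $D=\lambda d$ vectors and rounds the coefficients to a few levels. Its variance is independent of $d$, but the known bounds grow polynomially in $1/(\lambda-1)$. We ask how the variance depends on the redundancy when the frame, the encoder and the levels can all be chosen freely. We prove an *uncertainty principle for redundancy*: with any frame and $s$ levels, the variance $\omega$ satisfies $s(\omega+1)\ge c\log\frac{D}{D-d+1}$. So for bounded $s$, dimension-independent variance requires linearly many extra vectors. We then construct a tight frame from finite affine planes whose variance matches this bound up to a constant factor and an additive $O(1+\log^*D/s)$. Finally, for fixed $s$, we find the order of the best variance for the random orthogonal frames used in Kashin compression. It can be exponentially larger than the optimum.

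## 1 Introduction

Workers in distributed and federated learning exchange long vectors, which are compressed to save bandwidth. Among the simplest formats is one that stores each coefficient as one of a few values and decodes with a fixed matrix. We study the limits of this format.

### 1.1 Redundancy in Kashin compression

Safaryan, Shulgin and Richtárik [1] proved that a compressor with $b$ bits and normalized variance $\alpha$ obeys $\alpha\cdot4^{b/d}\ge1$. They also analyzed *Kashin compression* (KC), which builds on [2, 3]. KC fixes a random $d\times D$ matrix $U$ with orthonormal rows, writes $x=Ua$ with $\|a\|_\infty\le K\|x\|/\sqrt D$, and quantizes $a$, for instance to three levels. Their variance bound is

$$\omega_\lambda=K^2=\Big(\frac{10\sqrt\lambda}{\sqrt\lambda-1}\Big)^4,\qquad\lambda=\frac Dd .$$

This bound is free of $d$ but diverges as $\lambda\to1$. The divergence could come from the analysis, from the encoder, or from the frame. We ask:

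> *Is redundancy necessary for dimension-independent variance? How small can the variance be at a given redundancy?*

### 1.2 Related work

Kashin representations have also been used for private mean estimation [4] and for optimization under a bit budget [5]. By the Garnaev–Gluskin theorem [6], the best possible $K^2$ at redundancy $1+\varepsilon\le2$ has order $\min\{d,\varepsilon^{-1}\log(2/\varepsilon)\}$. This limits the bound $\omega\le K^2$, but it is not a lower bound on $\omega$.

For the standard basis the answer is known. Every vector has absolute cosine $\Omega(1/\sqrt{\log d})$ with some $0/1$ vector, and $(1/\sqrt i)_{i\le d}$ shows that this is sharp; see Bollobás and Nikiforov [7], Bilu and Linial [8], and Lev [9]. The closest work to ours is by Zadeh and Constantinides [10]. They show that the best worst-case cosine for an alphabet of fixed size $s=2^r\ge4$ has order $\sqrt{s/\log d}$. These arguments use the orthogonality of the basis. We know of no earlier bound of this kind for arbitrary bases or redundant frames.

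Two other designs achieve bounded variance without redundancy. One uses many levels and a variable-length code [11, 12]. The other uses a shared random rotation that is independent of the input [13]. Our setting is that of KC: there are few levels, and one fixed frame must serve every input.

### 1.3 Contributions

Throughout, $\|\cdot\|$ is the Euclidean norm, $c,C>0$ are absolute constants, $\log^*$ is the iterated binary logarithm, and

$$k=D-d,\qquad \ell=\log_2\frac D{k+1}.$$

**Uncertainty principle for redundancy.** Every unbiased compressor with $s$ levels, over any frame, satisfies

$$s\,(\omega+1)\ge c\,\ell. \tag{1}$$

The frame may be arbitrarily ill-conditioned, and the levels may depend on the input.

**Pencil compression.** We construct a tight frame and an encoder with

$$\omega+1\le C\Big(1+\frac{\ell+\log^*D}{s}\Big). \tag{2}$$

Hence the optimal $\omega+1$ has order $1+\ell/s$ whenever $\ell+s\ge\log^*D$.

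**Random frames are suboptimal.** For fixed $s$, the best encoder for a random orthogonal frame has $\omega+1\asymp\min\{\log D,D/k\}$. At $\lambda=1+1/\log d$ this is $\log d$, while the optimum is $\log\log d$.

**Table 1.** Order of $\omega+1$ with three levels and redundancy $1+\varepsilon$, where $1/d\le\varepsilon\le1$.

| Frame and method | $\omega+1$ |
|---|---|
| Standard basis (no redundancy), best encoder [7–10] | $\Theta(\log d)$ |
| KC, bound of [1] | $O(\varepsilon^{-4})$ |
| KC, optimal Kashin level [6] | $O(\varepsilon^{-1}\log(2/\varepsilon))$ |
| Random orthogonal frame, best encoder **(new)** | $\Theta(\min\{\log d,\varepsilon^{-1}\})$ |
| Pencil compression **(new)** | $O(\log(2/\varepsilon)+\log^*d)$ |
| Every frame and encoder **(new)** | $\Omega(\log(2/\varepsilon))$ |

## 2 Uncertainty principle for redundancy

A *frame* is a $d\times D$ matrix $U$ of rank $d$. It is *tight* if $UU^\top=I_d$. As in [1], we write $\mathcal C\in\mathbb B(\alpha)$ if $\mathbb E\|\mathcal C(x)-x\|^2\le\alpha\|x\|^2$ for all $x$. We write $\mathcal C\in\mathbb U(\omega)$ if $\mathbb E\,\mathcal C(x)=x$ and $\mathbb E\|\mathcal C(x)-x\|^2\le\omega\|x\|^2$ for all $x$.

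### 2.1 Frame compressors

**Definition 1 (Frame compressor).** For $s\ge2$, let $Q_s$ be the set of vectors in $\mathbb R^D$ with at most $s$ distinct entries. An *$s$-level compressor over $U$* is a randomized map $\mathcal C(x)=Uq(x)$ with $q(x)\in Q_s$. Let $\omega_s(U)$ be the infimum of $\omega$ over such compressors in $\mathbb U(\omega)$.

The levels are arbitrary real numbers, chosen anew for each message. Apart from them, a message takes $b=D\log_2s$ bits. The definition covers scaled sign quantization, ternary quantization, standard and natural dithering, and their combinations with Kashin's representation.

The variance is governed by the worst-case cosine

$$\gamma_s(U)=\inf_{\|x\|=1}\ \sup_{q\in Q_s,\ Uq\ne0}\frac{\langle x,Uq\rangle}{\|Uq\|}.$$

**Lemma 1.**

1. *An $s$-level compressor over $U$ has $1-\alpha\le\gamma_s(U)^2$ if it is in $\mathbb B(\alpha)$, and $\omega+1\ge\gamma_s(U)^{-2}$ if it is in $\mathbb U(\omega)$.*
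2. *Let $0<\gamma<1$. Suppose a procedure finds, for each $x\ne0$, some $q\in Q_s$ such that $Uq$ has cosine at least $\gamma$ with $x$. Then there is an unbiased $s$-level compressor over $U$ with $\omega+1\le4\gamma^{-2}$. It calls the procedure at most $2\gamma^{-2}$ times in expectation.*

### 2.2 Biased and unbiased compressions

**Theorem 1.** *Every frame satisfies $\gamma_s(U)^2\,\ell\le34000\,s$. Consequently, every $s$-level compressor in $\mathbb B(\alpha)$ satisfies*

$$(1-\alpha)\,\ell\le34000\,s.$$

Together with Lemma 1, this gives (1).

**Theorem 2.** *Every $s$-level compressor in $\mathbb U(\omega)$, over any frame, satisfies*

$$(\omega+1)\cdot2^{b/D}\ge\frac1{34000}\log_2\frac{D}{D-d+1},\qquad\text{where } b=D\log_2s.$$

Thus bounded variance with a bounded number of levels forces $k\ge\Omega(d)-1$. For fixed $s$, no change of basis improves on the standard basis by more than a constant factor, even if $d^{0.99}$ extra vectors are allowed.

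The difficulty in a general frame is cancellation: a long vector $q$ can have a short image $Uq$. The proof builds about $\ell$ orthogonal subspaces adapted to $U$ and chooses a hard direction in each. It then shows that each gap between consecutive levels of $q$ is useful in only a bounded number of these subspaces.

## 3 Compression with pencils of lines

Cancellation can also help the encoder. Since $Uq$ depends only on $q$ modulo $\ker U$, we may design the kernel so that entries of very different sizes can be expressed with one level.

### 3.1 Trading height for support

Index $p^2$ coordinates by the affine plane $\mathbb F_p^2$ and fix $M$ directions. Put the indicators of all $Mp$ lines with these directions into $\ker U$. The $M$ lines through a point $i$ form a *pencil*, and they meet only at $i$. The sum of their indicators is therefore $Me_i+\mathbf 1_{T_i}$ for some set $T_i$, and

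$$U(Me_i)=-U\mathbf 1_{T_i}. \tag{3}$$

A spike of height $M$ is now represented exactly by entries in $\{0,-1\}$. The kernel uses at most a fraction $M/p$ of the dimensions.

The set $T_i$ occupies a plane whose size is proportional to $M^2$, the energy of the spike. We use hashing to assign disjoint planes to almost all spikes of a vector, even when their heights differ greatly. All of these spikes can then share one level.

Identity (3) is the familiar computation behind inversion of the finite Radon transform. Applying local algebraic constructions to pseudorandom blocks at several scales is an idea from work on Euclidean sections of $\ell_1$ [14, 15]. Here the relations must also be exact and have $0/1$ coefficients, so that they add no rounding noise.

### 3.2 Variance of pencil compression

**Theorem 3.** *For all $D\ge d\ge1$ there is a tight frame $U$ such that, for every $s\ge2$,*

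$$\omega_s(U)+1\le160\max\Big\{1,\frac N{s-1}\Big\},\qquad N=\max\{10\ell+111,\ \log^*D\}.$$

*A randomized polynomial-time construction produces such a frame with probability at least $0.99$. The encoder uses an expected polynomial number of arithmetic operations.*

For $s=2$ the messages have the form $t\mathbf 1_T$, so they fit the ternary format of KC. Combining Theorems 2 and 3 gives our main result.

**Corollary 1.** *For all $D\ge d\ge1$ and $s\ge2$,*

$$c\Big(1+\frac\ell s\Big)\le\inf_U\omega_s(U)+1\le C\Big(1+\frac{\ell+\log^*D}s\Big).$$

*The two sides have the same order if $k+1\le D\,2^{-\log^*D}$ or if $s\ge\log^*D$.*

The constants are large, and we make no claim about practical dimensions.

## 4 Random orthogonal frames

We now turn to the frames used in [1]. In this section $1\le k\le d$ and $\Lambda=\min\{\ln D,D/k\}$.

**Lemma 2.** *For every tight frame $U$ there is a unit vector $x$ such that*

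$$\langle x,Uq\rangle^2\le\frac{32s}{\Lambda}\|q\|^2\qquad\text{for all }q\in Q_s.$$

At this $x$, an unbiased compressor has $\mathbb E\|q\|^2\ge\Lambda/(32s)$. So an analysis that bounds $\|Uq\|$ by $\|q\|$ cannot give less than this, for any tight frame. For a random frame the two norms are comparable on $Q_s$, and the limitation applies to the variance itself.

**Theorem 4.** *Let $2\le s\le d/2$, and let $U$ consist of $d$ rows of a Haar-distributed $D\times D$ orthogonal matrix. With probability at least $0.98$,*

$$c_s\Lambda\le\omega_s(U)+1\le C\Lambda,$$

*where $c_s>0$ depends only on $s$.*

**Remark.** We do not know whether the term $\log^*D$ in Corollary 1 is necessary. When $s$ and $\varepsilon=\lambda-1\le1$ are fixed and $d\to\infty$, our results place the optimal $\omega+1$ between $c\log(2/\varepsilon)/s$ and $C/\varepsilon$.

# Appendix

We write $P_E$ for the orthogonal projection onto a subspace $E$.

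## A Proofs for Section 2

### A.1 Proof of Lemma 1: Variance and cosine

*Part 1.* For a unit vector $x$, let $\gamma(x)$ be the supremum in the definition of $\gamma_s(U)$. Every $q\in Q_s$ satisfies $\langle x,Uq\rangle\le\gamma(x)\|Uq\|$, and hence $\|x-Uq\|^2\ge1-\gamma(x)^2$. In the unbiased case, $1=\mathbb E\langle x,\mathcal C(x)\rangle\le\gamma(x)\sqrt{\omega+1}$. Now take the infimum over $x$.

*Part 2.* We combine matching pursuit [16] with single-term debiasing [17]. Put $x_0=x$. Apply the procedure to $x_t$ and rescale its answer to obtain $y_t\in UQ_s$ with $\|y_t\|=\gamma\|x_t\|$. If $x_t=0$, take $y_t=0$. Set $x_{t+1}=x_t-y_t$.

Then $\|x_{t+1}\|\le\theta\|x_t\|$ with $\theta=\sqrt{1-\gamma^2}$, so $x=\sum_{t\ge0}y_t$. Draw $t$ with probability $p_t=(1-\theta)\theta^t$ and output $y_t/p_t$. The output is unbiased. Since $1-\theta\ge\gamma^2/2$, its second moment is

$$\sum_{t\ge0}\frac{\|y_t\|^2}{p_t}\le\frac{\gamma^2}{(1-\theta)^2}\|x\|^2\le\frac4{\gamma^2}\|x\|^2.$$

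The expected number of calls is at most $1/(1-\theta)\le2/\gamma^2$. ∎

### A.2 Proof of Theorem 1: Uncertainty principle for redundancy

We use two known facts. The first is the Bourgain–Tzafriri restricted invertibility theorem in the form of [18], applied to a projection with parameter $1/2$.

**(RI)** If $P$ is an orthogonal projection of rank $4n$ in $\mathbb R^m$, there is a set $J$ of $n$ coordinates such that $\|Pa\|^2\ge(n/m)\|a\|^2$ for all $a$ supported on $J$.

**(VC)** If $F\subset\mathbb R^m$ is a subspace of dimension at most $n$, where $1\le n\le m$, then there are at most $(em/n)^n$ sets of the form $\{h:f_h>0\}$ with $f\in F$.

The second fact is the Sauer–Shelah lemma [19, Theorem 8.3.16]. It applies because any $n+1$ coordinates satisfy a linear relation on $F$ and so cannot be shattered.

Let $L=\lfloor\ell/4\rfloor$. If $L=0$, the theorem follows from $\gamma_s(U)\le1$. Assume $L\ge1$.

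**Step 1: Singular values of the dual basis.** Append $k$ rows to $U$ to obtain an invertible $D\times D$ matrix $A$. Identify $\mathbb R^d$ with the first $d$ coordinates of $\mathbb R^D$, and let $W_0$ be its orthogonal complement.

For $I\subset[D]$, let $V_I$ consist of the rows of $A^{-1}$ indexed by $I$. If $y=Aq$, then $P_{\mathbb R^d}y=Uq$ and $V_Iy=q_I$. Write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, and define

$$\psi(m)=\max_{|I|=m}\sigma_m(V_I)=\max_{|I|=m}\ \min_{\|a\|=1}\|V_I^\top a\|.$$

This function is positive and nonincreasing. We claim that

$$\sigma_{4n}(V_I)\le\sqrt{m/n}\;\psi(n)\qquad\text{whenever }|I|=m\ge4n. \tag{4}$$

Let $P$ project onto the span of the top $4n$ left singular vectors of $V_I$. Then $\|V_I^\top a\|\ge\sigma_{4n}(V_I)\|Pa\|$ for all $a$. The set $J$ from (RI) gives $\psi(n)\ge\sigma_n(V_J)\ge\sqrt{n/m}\,\sigma_{4n}(V_I)$, which is (4).

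**Step 2: Scales.** Let $m_j=16^j(k+1)$ for $0\le j\le L$, so that $m_L\le D$. For $j\ge1$, choose a set $I_j$ attaining $\psi_j:=\psi(m_j)$. Write $V_j=V_{I_j}$, and let $E_j$ be its row space. Its pseudoinverse satisfies $V_j^+V_j=P_{E_j}$ and $\|V_j^+\|=1/\psi_j$. Put

$$W_j=W_{j-1}+E_j,\qquad H_j=E_j\cap W_{j-1}^\perp.$$

Then $\dim W_j\le2m_j$ and $\dim H_j\ge m_j-2m_{j-1}\ge m_j/2$. The spaces $H_1,\dots,H_L$ are mutually orthogonal subspaces of $\mathbb R^d$.

**Step 3: Small families of level sets.** For $0\le u<j$ we define a family $\mathcal T_{j,u}$ of subsets of $I_j$. Let $\mathcal T_{j,0}$ contain all subsets.

For $u\ge1$, put $i=j-u$. Let $F_{j,u}\subset\mathbb R^{I_j}$ be spanned by $V_jW_i$, the top $4m_i$ left singular vectors of $V_j$, and the all-ones vector. Its dimension is at most $7m_i$. Let $\mathcal T_{j,u}$ consist of the sets that differ in at most $4m_i$ elements from $\{h:f_h>0\}$ for some $f\in F_{j,u}$. By (VC),

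$$\ln|\mathcal T_{j,u}|\le7m_i\ln\frac{e16^u}7+4m_i\ln\frac{e16^u}4\le11m_i\,u\ln16\le8\cdot4^{-u}m_j. \tag{5}$$

The final bound also holds for $u=0$. Every family contains $I_j$.

**Step 4: The hard vector.** Consider a nonempty finite list of pairs $(T_\nu,u_\nu)$, $1\le\nu\le p$, with $T_\nu\in\mathcal T_{j,u_\nu}$. Let $G$ be the span of the vectors $P_{H_j}V_j^+\mathbf 1_{T_\nu}$. We claim that some unit vector $x_j\in H_j$ satisfies

$$\|P_Gx_j\|^2\le72\sum_\nu4^{-u_\nu}\qquad\text{for every such list.} \tag{6}$$

Take $x_j=g/\|g\|$, where $g$ is a standard Gaussian vector in $H_j$. Since $\|g\|$ is independent of $x_j$ and $\mathbb E\|g\|^2\ge m_j/2$, Jensen's inequality gives

$$\mathbb E\exp\big(m_j\|P_Gx_j\|^2/8\big)\le\mathbb E\exp\big(\|P_Gg\|^2/4\big)\le2^{p/2}.$$

So a given list violates (6) with probability at most $\prod_\nu\sqrt2\exp(-9\cdot4^{-u_\nu}m_j)$. By (5), the sum of these bounds over all lists is at most $\sum_{p\ge1}z^p$, where

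$$z=\sqrt2\sum_{u=0}^{j-1}\exp(-4^{-u}m_j)\le\sqrt2\sum_{h\ge1}e^{-16^h}<\frac12.$$

The total is less than one, which proves the claim. Fix such vectors and set $x=x_1+\dots+x_L$. Then $x\in\mathbb R^d$ and $\|x\|^2=L$.

**Step 5: The scale of each gap.** Fix $q\in Q_s$ and put $y=Aq$. Let $y_j$ be the projection of $y$ onto $W_j\cap W_{j-1}^\perp$. These spaces are orthogonal and lie in $\mathbb R^d$, so $\sum_j\|y_j\|^2\le\|Uq\|^2$. If all $y_j$ vanish, then $\langle x,Uq\rangle=0$. Otherwise define the positive numbers

$$r_j=\sum_{h=1}^L2^{-|h-j|}\|y_h\|,\qquad\rho_j=\frac{r_j\psi_j}{\sqrt{m_j}}.$$

The sequence $r_j$ is a frequency envelope in the sense of [20]. By $H_j\subset W_j\cap W_{j-1}^\perp$, Young's inequality and $r_{j+1}\le2r_j$, respectively,

$$\|P_{H_j}y\|\le r_j,\qquad\sum_jr_j^2\le9\|Uq\|^2,\qquad\rho_{j+1}\le\rho_j/2. \tag{7}$$

Let $t_1<\dots<t_p$ be the values of $q$, where $p\le s$. Put $T_\nu=\{h:q_h\ge t_\nu\}$, $g_1=t_1$, and $g_\nu=t_\nu-t_{\nu-1}$ for $\nu\ge2$. Then $q=\sum_\nu g_\nu\mathbf 1_{T_\nu}$.

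Set $j_1=1$. For $\nu\ge2$, let $j_\nu$ be the first $j\in[L]$ with $g_\nu>\rho_j$, or $L+1$ if there is none. We claim that

$$T_\nu\cap I_j\in\mathcal T_{j,u}\quad\text{with }u=\lfloor(j-j_\nu)/4\rfloor,\qquad\text{for all }j_\nu\le j\le L. \tag{8}$$

This is clear if $\nu=1$ or $u=0$. Otherwise put $\Delta=j-j_\nu$ and $i=j-u$, so that $i\ge j_\nu$. Since $V_j$ vanishes on $W_j^\perp$,

$$q_{I_j}=V_jP_{W_i}y+V_jy',\qquad y'=y_{i+1}+\dots+y_j,\qquad\|y'\|\le2^\Delta r_{j_\nu}.$$

Use (4), then $\psi_i\le\psi_{j_\nu}$ and $\rho_{j_\nu}<g_\nu$, and finally $\Delta\ge4u$. This gives

$$\operatorname{dist}(q_{I_j},F_{j,u})\le4^u\psi_i\,2^\Delta r_{j_\nu}\le4^u2^\Delta g_\nu\sqrt{m_{j_\nu}}=16^u2^{-\Delta}g_\nu\sqrt{m_i}\le g_\nu\sqrt{m_i}.$$

The nearest point $f\in F_{j,u}$ therefore has $|f_h-q_h|<g_\nu/2$ on all but at most $4m_i$ coordinates. Wherever this inequality holds, $f_h-(t_{\nu-1}+t_\nu)/2$ is positive exactly when $h\in T_\nu$. Since $F_{j,u}$ contains the constant vectors, (8) follows.

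**Step 6: Summing over scales.** For each $j$,

$$P_{H_j}y=P_{H_j}V_j^+q_{I_j}=\sum_\nu g_\nu P_{H_j}V_j^+\mathbf 1_{T_\nu\cap I_j}=y^{\rm c}+y^{\rm f},$$

where $y^{\rm c}$ collects the terms with $j_\nu\le j$ and $y^{\rm f}$ collects the others. Define nonnegative numbers $\eta_j,\beta_j$ by

$$\eta_j^2=72\sum_{\nu:\,j_\nu\le j}4^{-\lfloor(j-j_\nu)/4\rfloor},\qquad\beta_j=\sum_{\nu:\,j_\nu>j}2^{-(j_\nu-1-j)}.$$

Summing the geometric series gives $\sum_j\eta_j^2\le384s$ and $\sum_j\beta_j\le2s$.

A term of $y^{\rm f}$ has norm at most $g_\nu\sqrt{m_j}/\psi_j=r_jg_\nu/\rho_j$, and it satisfies $g_\nu\le\rho_{j_\nu-1}$. By (7), it follows that $\|y^{\rm f}\|\le\beta_jr_j$ and $\|y^{\rm c}\|\le(1+\beta_j)r_j$. By (6) and (8), $\langle x_j,y^{\rm c}\rangle\le\min\{1,\eta_j\}\|y^{\rm c}\|$. We also have $\langle x_j,y\rangle\le r_j$. Together these give

$$\langle x_j,y\rangle\le\min\{1,\eta_j+2\beta_j\}\,r_j\le\big(\eta_j+\sqrt{2\beta_j}\big)r_j.$$

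By the Cauchy–Schwarz inequality and (7),

$$\langle x,Uq\rangle=\sum_j\langle x_j,y\rangle\le3\big(\sqrt{384}+2\big)\sqrt s\,\|Uq\|\le65\sqrt s\,\|Uq\|.$$

Hence $\gamma_s(U)^2\le4225s/L$. Since $\ell<4(L+1)\le8L$, the first assertion follows. The second follows from Lemma 1. ∎

## B Proofs for Section 3

### B.1 One level for a range of heights

**Lemma 3.** *Let $n\ge10$ be an integer, $R=2^n$, and $J=\{j\in\mathbb Z:10n\le j\le R,\ 4^j\le D\}$. There is a subspace $Z_n\subset\mathbb R^D$ of dimension at most $D/R$ with the following property.*

*Let $(S_j)_{j\in J}$ be any disjoint subsets of $[D]$ with $\sum_j4^j|S_j|\le D$. Then there are subsets $S_j'\subset S_j$ with $\sum_j4^j|S_j\setminus S_j'|\le D/R$, and pairwise disjoint sets $T_i\subset[D]$ for $i\in\bigcup_jS_j'$, such that*

$$2^je_i+R^{10}\mathbf 1_{T_i}\in Z_n\quad\text{and}\quad|T_i|\le4^j/R^{10}\qquad\text{for all }i\in S_j'.$$

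**Proof.** *Hashing.* Let $D'$ be the power of two in $[D,2D)$. For $j\in J$, divide $[0,1)$ into $N_j=R^3D'/4^j$ equal dyadic intervals, called $j$-cells. Choose $R^4$ functions $h_r:[D]\to[0,1)$ whose values are independent and uniform.

Given the sets $S_j$, order their elements by decreasing $j$, breaking ties by index. Under $h_r$, an element $i\in S_j$ *claims* the $j$-cell containing $h_r(i)$. It is *blocked* if $h_r(i)$ lies in a cell claimed by any earlier element. Dyadic intervals are nested or disjoint, and later cells are no longer than earlier ones. Hence the cells of unblocked elements are pairwise disjoint.

The claimed cells have total length at most $\sum_j|S_j|/N_j\le R^{-3}$. Conditionally on the earlier hash values, each element is therefore blocked with probability at most $R^{-3}$.

Put $\mu_j=D/4^j\ge1$, so that $|S_j|\le\mu_j$. Let $X_j$ count the pairs $(r,i)$ with $i\in S_j$ blocked under $h_r$. It is stochastically dominated by a binomial variable of mean at most $R\mu_j$. The Chernoff bound gives

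$$\Pr(X_j\ge R^2\mu_j)\le(e/R)^{R^2\mu_j}\le e^{-R^2\mu_j}.$$

Only the sets $S_{j'}$ with $j'\ge j$ affect $X_j$. The number of choices for these sets is at most

$$\prod_{j'\in J,\ j'\ge j}(e4^{j'})^{\mu_{j'}}\le\exp\Big(2R\sum_{j'\ge j}\mu_{j'}\Big)\le e^{3R\mu_j}.$$

Except with probability at most $Re^{-R^2+3R}\le e^{-R}$, we thus have $X_j<R^2\mu_j$ for all $j$ and all admissible sets. Fix hash functions with this property.

For any admissible sets, $\sum_j4^jX_j\le R^3D$. Give each element of $S_j$ weight $4^j$. By averaging over the $R^4$ functions, some $h_r$ blocks total weight at most $D/R$. Let $S_j'$ consist of the elements of $S_j$ that this function does not block.

*The subspace.* For every pair $(r,j)$, split the coordinates hashed to each $j$-cell into as few groups of size at most $4^j$ as possible. There are at most $N_j+D/4^j\le3R^3D/4^j$ groups for this pair.

Embed each group in the affine plane over $\mathbb F_{2^j}$. Fix $M_j=2^j/R^{10}$ directions in that plane; this is a positive integer because $j\ge10n$. There are $4^j/R^{10}$ lines with these directions. Let $Z_n$ be spanned by the indicators of their intersections with the group, over all groups and all $(r,j)$. This space does not depend on the sets $S_j$, and

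$$\dim Z_n\le R^4\cdot R\cdot\frac{3R^3D}{R^{10}}\le\frac DR.$$

For $i\in S_j'$, take its group for the selected $r$ and the scale $j$. Add the indicators of the $M_j$ lines through $i$, restricted to this group. The sum is $M_je_i+\mathbf 1_{T_i}\in Z_n$, where $|T_i|\le M_j2^j=4^j/R^{10}$. All of $T_i$ is hashed into the cell claimed by $i$, so the sets $T_i$ are pairwise disjoint. Multiplying by $R^{10}$ completes the proof. ∎

### B.2 Proof of Theorem 3: Pencil compression

**The frame.** Put $n_1=\lceil\ell\rceil+10$ and $n_{a+1}=2^{n_a-4}$. Let *range $a$* consist of the integers $j$ with $10n_a\le j<10n_{a+1}$ and $4^j\le D$. Since $10n_{a+1}\le2^{n_a}$, Lemma 3 with $n=n_a$ covers this range. Since $n_{a+1}-5\ge2^{n_a-5}$, at most $\log^*D$ ranges are nonempty.

The sum of the spaces $Z_{n_a}$ over the nonempty ranges has dimension at most

$$D\sum_a2^{-n_a}\le2D\,2^{-n_1}\le\frac{k+1}{512}.$$

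Its dimension is an integer, so it is at most $k$. Extend this sum to a space $Z$ of dimension $k$. Let the rows of $U$ be an orthonormal basis of $Z^\perp$. Then $U$ is tight and $\ker U=Z$.

**Decomposing the input.** Let $x\ne0$ and $v=U^\top x$. The set $Q_s$ is invariant under real scaling. We may therefore assume that the positive part $v^+$ satisfies $\|v^+\|^2=D\ge\|x\|^2/2$.

For $j\ge-1$, let $S_j=\{i:2^j\le v_i<2^{j+1}\}$, and give its elements weight $4^j$. Entries below $1/2$ contribute at most $D/4$ to $\|v^+\|^2$. The total weight therefore lies between $3D/16$ and $D$.

Apply Lemma 3 in each range. This discards weight at most $D\sum_a2^{-n_a}\le D/512$.

Next, discard an element $i$ of range $a$ if $T_i$ meets a set $T_{i'}$ from a range $a'\ge a+2$. The latter sets cover at most $2D\,2^{-10n_{a+2}}$ coordinates. Each coordinate eliminates at most one element of range $a$, and that element has weight at most $2^{20n_{a+1}}$. Since $n_{a+2}\ge3n_{a+1}$, range $a$ loses weight at most $D2^{-n_a}$.

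The surviving weight is at least $3D/16-D/256\ge3D/20$. The surviving sets $T_i$ from ranges of the same parity are pairwise disjoint.

**Choosing the levels.** Form three families of vectors. The first consists of $2^j\mathbf 1_{S_j}$ for $-1\le j<10n_1$. The second and third consist, for odd and even $a$ respectively, of

$$w_a=\sum_{j\in\text{range }a}\ \sum_{\text{surviving }i\in S_j}2^je_i\ \equiv\ -2^{10n_a}\mathbf 1_{T^{(a)}}\pmod Z.$$

Here $T^{(a)}$ is the union of the surviving sets $T_i$ in range $a$.

Each family has at most $N$ members. Its members have disjoint supports and lie coordinatewise between $0$ and $v^+$. Modulo $Z$, they are multiples of indicators of pairwise disjoint sets.

One family has total squared norm at least $D/20$. Let $w$ be the sum of its $s-1$ longest members, or of all its members if there are fewer. Then $Uw=Uq$ for some $q\in Q_s$, and

$$\|w\|^2\ge\frac D{20}\min\Big\{1,\frac{s-1}N\Big\},\qquad\langle x,Uq\rangle=\langle v,w\rangle\ge\|w\|^2,\qquad\|Uq\|\le\|w\|.$$

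Since $\|x\|^2\le2D$, the cosine between $x$ and $Uq$ is positive and its square is at least $\frac1{40}\min\{1,(s-1)/N\}$. Part 2 of Lemma 1 now gives the variance bound.

**Complexity.** A nonempty range has $R^{20}\le D$, so it uses at most $D^{1/5}$ hash functions. Only $O(\log D)$ bits of each hash value matter. The encoder finds a suitable function by trying all of them. Thus the frame and the vector $q$ are computed with polynomially many operations. The construction fails with probability at most $\sum_a\exp(-2^{n_a})<0.01$. ∎

## C Proofs for Section 4

We use the discrete norm studied in [9],

$$\|v\|_\square=\max_{T\ne\emptyset}\frac{|\langle v,\mathbf 1_T\rangle|}{\sqrt{|T|}}\le\|v\|.$$

Splitting $q\in Q_s$ into its level sets and applying the Cauchy–Schwarz inequality gives

$$|\langle v,q\rangle|\le\sqrt s\,\|v\|_\square\|q\|. \tag{9}$$

### C.1 Proof of Lemma 2: Coefficient norms in tight frames

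Choose $m\le D$ with $\Lambda\le\sum_{i\le m}1/i\le\Lambda+1$. Obtain $z$ from $(1,1/\sqrt2,\dots,1/\sqrt m,0,\dots,0)$ by a random permutation and independent random signs. Then $\|z\|_\square\le2$.

Let $P=P_{\ker U}$. Since $\mathbb E\|Pz\|^2=(k/D)\|z\|^2$, we can fix a realization with $\|Pz\|^2\le(k/D)\|z\|^2\le2$. The vector $v=z-Pz$ lies in the row space of $U$. It satisfies

$$\|v\|^2\ge(1-k/D)\|z\|^2\ge\Lambda/2,\qquad\|v\|_\square\le2+\sqrt2\le4.$$

Take the unit vector $x$ with $U^\top x=v/\|v\|$ and apply (9). ∎

### C.2 Proof of Theorem 4: Random orthogonal frames

**Lower bound.** For a fixed unit vector $u$ and $0<\beta<1$, [21, Lemma 2.2] gives

$$\Pr\big(\|Uu\|^2\le\beta d/D\big)\le(e\beta)^{d/2}.$$

Put $\eta=10^{-4}s^{-4}$. Since $D\le2d$, we obtain $\Pr(\|Uu\|\le2\eta)\le(5\eta)^d$.

The set $Q_s$ is a union of at most $s^D$ subspaces of dimension at most $s\le d/2$. Its unit vectors therefore have an $\eta$-net of size at most $s^{2d}(3/\eta)^{d/2}$. Except with probability at most $(5s^2\sqrt{3\eta})^d<0.01$, every net point $u$ has $\|Uu\|>2\eta$.

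On this event, $\|U\|=1$ implies $\|Uq\|\ge\eta\|q\|$ for all $q\in Q_s$. Lemmas 1 and 2 then give $\omega_s(U)+1\ge\eta^2\Lambda/(32s)$.

**Upper bound.** Let $B=\{v:\|v\|_\square\le1\}$. For $v\in B$, the $i$-th largest magnitude is at most $\sqrt{2/i}$, because at least half of the $i$ entries of largest magnitude share a sign. Hence $\|v\|^2\le2(1+\ln D)$.

Let $g$ be standard Gaussian in $\mathbb R^D$, with ordered magnitudes $g_1^*\ge\dots\ge g_D^*$. We have $e^{(g_i^*)^2/4}\le i^{-1}\sum_he^{g_h^2/4}$, so Jensen's inequality gives $\mathbb Eg_i^*\le2\sqrt{\ln(\sqrt2D/i)}$. Therefore

$$w(B):=\mathbb E\sup_{v\in B}\langle g,v\rangle\le\sum_{i=1}^D\sqrt{2/i}\;\mathbb Eg_i^*\le C\sqrt D.$$

The row space $E$ of $U$ is a uniformly random subspace of codimension $k$. The $M^*$ bound [19, Theorem 9.4.2] states that $\mathbb E\operatorname{diam}(B\cap E)\le Cw(B)/\sqrt k$. By Markov's inequality and the deterministic bound above, with probability at least $0.99$,

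$$\|v\|^2\le C\Lambda\|v\|_\square^2\qquad\text{for all }v\in E.$$

Given a unit vector $x$, choose $T$ attaining $\|U^\top x\|_\square$. Since $\|U\mathbf 1_T\|\le\sqrt{|T|}$, one of the vectors $\pm U\mathbf 1_T$ has cosine at least $(C\Lambda)^{-1/2}$ with $x$. Lemma 1 gives the upper bound. Both bounds hold together with probability at least $0.98$. ∎
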